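\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Range}{Range}

\begin{document}

\title[Adaptive momentum and half the rank]{On the stability of adaptive stochastic heavy ball momentum: a threshold at half the rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adaptive stochastic heavy ball momentum (ASHBM) method of Zeng, Han, Su, and Xie, and its extension that remembers $\ell$ search directions, rely on a relation that they never check: the error is orthogonal to the remembered directions. We ask what happens once this relation fails. For Gaussian vector sketches, stability depends on the matrix only through its rank $n$. If $\ell>n/2$, any inconsistency in the system, however small, causes exponential divergence almost surely. If $\ell=n/2$, the iterates are unbounded. If $\ell<n/2$, they converge from every initial state on consistent systems. On inconsistent systems they then have a limit law with tail exponent $n-2\ell$, under which the error along the remembered directions is exactly Student distributed. For ASHBM itself ($\ell=1$) we also treat row sampling from an arbitrary consistent system. The method converges from almost every initial point and momentum if and only if $n\ge3$, and for $n\ge4$ it does so at the Strohmer--Vershynin rate. Its deterministic version lacks this property in every rank.
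\end{abstract}

\keywords{Linear systems, Kaczmarz method, adaptive momentum, stochastic conjugate gradient, stability, Lyapunov exponent}
\subjclass[2020]{65F10, 65F20, 60J05, 37H15, 68W20}

\maketitle

\section{Introduction}

Randomized iterative methods solve a linear system
\begin{equation}\label{LS}
Ax=b,\qquad A\in\R^{m\times n},\ b\in\R^m,
\end{equation}
by looking at a few equations, or a few combinations of equations, at a time. The standard example is the randomized Kaczmarz (RK) method \cite{SV}. It is robust. It stores nothing but its iterate, so it recovers from any perturbation, and on an inconsistent system it settles near the least-squares solution $x^*=A^\dagger b$ \cite{Needell}.

Zeng, Han, Su, and Xie \cite{ZHSX} showed how to add momentum to such methods without adding a parameter. Let $f_S(x)=\frac12\|S^\top(Ax-b)\|^2$ for a random sketch $S$. Their adaptive stochastic heavy ball momentum (ASHBM) method searches the plane spanned by $\nabla f_S(x^k)$ and the previous step, and moves to the point closest to $x^*$. Sun, Han, and Xie \cite{SHX} use the last $\ell$ steps in place of the last one. In both methods the closest point can be found without knowing $x^*$ because
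\begin{equation}\label{orth}
\ip{x^k-x^*}{p_j}=0\quad\text{for each remembered direction }p_j .
\end{equation}

Relation \eqref{orth} is proved by induction and is never measured. On an inconsistent system, after a warm start, or after a rounding error, it is in general false, and the method goes on using it. Each new direction is built from the preceding ones, so the violation is handed on after the direction that caused it has been discarded. In this paper we ask whether it dies out or grows.

\subsection{Our contributions}

We consider sketches with one column, and $n$ denotes the rank of $A$.

\begin{itemize}
\item[1.] For Gaussian sketches, the method is stable if and only if $\ell<n/2$ (Theorem \ref{main}). Above this threshold every violation of \eqref{orth}, and every inconsistency, leads to exponential divergence. The threshold is exact for every matrix and does not depend on the singular values. Thus a method that converges linearly on every consistent system can diverge on every inconsistent one.

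\item[2.] Below the threshold we find, in closed form and for every $A$ and $b$, the stationary law of the remembered directions and of the error along them. It follows that on an inconsistent system the limiting error has exactly the moments of order less than $n-2\ell$. Each remembered direction costs two moments.

\item[3.] For $\ell=1$ we treat row sampling from an arbitrary consistent system, with arbitrary probabilities and with the rejection step of \cite{ZHSX}. ASHBM restores \eqref{orth} from almost every initial state if and only if $n\ge3$, at an explicit rate (Theorem \ref{rows}). For $n\ge4$ the error then decays at least at the rate of the RK bound. This is an effect of randomization: the deterministic version can move away from the solution at every step (Remark \ref{cgne}).
\end{itemize}

\subsection{Related work}

\subsubsection{Adaptive momentum}
The convergence theorems for ASHBM \cite{ZHSX}, its Bregman version \cite{LW}, and its limited-memory extensions \cite{SHX,SQHX} concern consistent systems and an exact initialization. Rieger \cite{Rieger} used the same principle to accelerate Kaczmarz sweeps. Hegland and Rieger \cite{HR} note that their minimal error method and Craig's method eventually become unstable under round-off and have to be restarted. In \cite{ZHSX2}, inconsistent systems are handled by adding a second sequence to the algorithm. We are not aware of a published stability criterion for the unmodified methods.

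\subsubsection{Kaczmarz methods under perturbation}
Convergence to within a horizon is known for RK \cite{Needell} and for block Kaczmarz with Gaussian sketches \cite{RN}. Rounding errors in Kaczmarz methods are studied in \cite{DENX}. For the conjugate gradient method, Crowder and Wolfe \cite{CW} showed that a wrong initial direction can destroy finite termination. Their method performs a true line search and so remains monotone, whereas the line search in ASHBM is exact only while \eqref{orth} holds.

\subsubsection{Random linear recursions}
The link between a moment identity and a power-law tail is due to Kesten \cite{Kesten}; see \cite{GSZ} for its use in stochastic gradient descent and \cite{BBE} for the critical case. When $A^\top A=I$, our recursion is an ARCH process with Student innovations, and stationary Student processes of this kind are known \cite{PW}. For other matrices it is driven by a nonlinear Markov chain of directions, and the point of Section \ref{sec:gauss} is that it remains solvable. Section \ref{sec:rows} gives a quantitative instance of the principle of Furstenberg \cite{Furstenberg} and Baxendale \cite{Baxendale} that random maps with no common invariant measure contract volume. Its comparison of a path with the reversed path is in the spirit of \cite{LS}.

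\subsection{Organization}
Section \ref{sec:prelim} states the method and derives the recursion for the violation of \eqref{orth}. Section \ref{sec:gauss} proves the threshold, Section \ref{sec:rows} treats row sampling, and Section \ref{sec:end} lists what remains open.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notations}
The iterates and directions lie in $\Range(A^\top)$. After choosing an orthonormal basis of this space, we may assume that $A$ has full column rank $n\ge2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and set
\[
e^k=x^k-x^*,\qquad \sigma=\|Ax^*-b\|,\qquad B=A^\top A .
\]
The memory $\ell$ satisfies $1\le\ell\le n-1$, and
\[
d=n-\ell,\qquad q=n-2\ell .
\]
A \emph{frame} is a matrix with orthonormal columns. The letters $c,C$ denote positive constants that depend only on $A$ and $\ell$, and $X\asymp Y$ means $cY\le X\le CY$. The history up to step $k$ is $\F_k$, and $\chi_q$ is a chi variable with $q$ degrees of freedom.

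\subsection{The method}
For $\ell=1$, Algorithm \ref{alg} is ASHBM in the form given in \cite[Section 5.1]{ZHSX}. For larger $\ell$ it is the truncated Gram--Schmidt method of \cite{SHX,SQHX}; our $\ell$ counts the old directions only. We allow any initial state. The usual initialization, which fills the memory during $\ell$ preliminary steps, produces one such state.

\begin{algorithm}[htpb]
\caption{Adaptive momentum with memory $\ell$}\label{alg}
\raggedright
\textbf{Input:} a point $x^0$ and a frame $P_0=[p_{1-\ell},\dots,p_0]$. For $k=1,2,\dots$:
\begin{enumerate}
\item[1:] Draw $S_k$, repeating the draw while $S_k^\top(Ax^{k-1}-b)=0$.
\item[2:] Set $h_k=(I-P_{k-1}P_{k-1}^\top)\nabla f_{S_k}(x^{k-1})$.
\item[3:] Set $x^k=x^{k-1}-\|S_k^\top(Ax^{k-1}-b)\|^2\,h_k/\|h_k\|^2$.
\item[4:] Set $p_k=\pm h_k/\|h_k\|$ and $P_k=[p_{k-\ell+1},\dots,p_k]$.
\end{enumerate}
\end{algorithm}

Let $S_k\in\R^m$ be a vector, and put
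\[
a_k=A^\top S_k,\qquad \varepsilon_k=S_k^\top(b-Ax^*),\qquad \rho_k=\|(I-P_{k-1}P_{k-1}^\top)a_k\| .
\]
Then $\nabla f_{S_k}(x^{k-1})=(\ip{a_k}{e^{k-1}}-\varepsilon_k)a_k$. The sign in Step 4 does not affect the iterates, so as long as $\rho_k>0$ the method reads
\begin{equation}\label{step}
p_k=\frac{(I-P_{k-1}P_{k-1}^\top)a_k}{\rho_k},\qquad
e^k=e^{k-1}-\frac{\ip{a_k}{e^{k-1}}-\varepsilon_k}{\rho_k}\,p_k .
\end{equation}

\subsection{Some useful lemmas}
Define $t_j=\ip{e^j}{p_j}$ for $j\ge1$ and $t_j=\ip{e^0}{p_j}$ for $j\le0$. The $\ell$ steps after step $j$ are orthogonal to $p_j$, so
\[
\tau_k:=P_k^\top e^k=(t_{k-\ell+1},\dots,t_k)^\top .
\]
We call $\tau_k$ the \emph{defect}; relation \eqref{orth} says that it vanishes. Let $y^k=e^k-P_k\tau_k$, so that $\|e^k\|^2=\|\tau_k\|^2+\|y^k\|^2$.

\begin{lemma}\label{rec}
For $k\ge1$,
\begin{align}
\rho_kt_k&=\varepsilon_k-\ip{P_{k-1}^\top a_k}{\tau_{k-1}},\label{trec}\\
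e^k&=(I-p_kp_k^\top)e^{k-1}+t_kp_k,\label{erec}\\
\|y^k\|^2&=\|y^{k-1}\|^2-\ip{y^{k-1}}{p_k}^2+t_{k-\ell}^2 .\label{yrec}
\end{align}
Moreover, $|\ip{v}{p_k}|\ge|\ip{v}{a_k}|/\|a_k\|$ whenever $P_{k-1}^\top v=0$.
\end{lemma}

\begin{proof}
We have $a_k=\rho_kp_k+P_{k-1}P_{k-1}^\top a_k$ and $\rho_k\le\|a_k\|$. This gives the last claim, and substitution in \eqref{step} gives \eqref{trec}. The step is parallel to $p_k$, which gives \eqref{erec}. Hence $y^k=(I-p_kp_k^\top)y^{k-1}+t_{k-\ell}p_{k-\ell}$, and the two terms are orthogonal.
\end{proof}

By \eqref{trec}, $\tau_k=M_k\tau_{k-1}+(0,\dots,0,\varepsilon_k/\rho_k)^\top$, where the companion matrix $M_k$ depends only on $P_{k-1}$ and $a_k$. We write $M_{k,j}=M_k\cdots M_{j+1}$.

\begin{lemma}\label{transfer}
Let $\mu,\theta\in(0,1)$. Suppose that $\limsup\|\tau_k\|^{2/k}\le\theta$ almost surely, and that
\[
\E\big[\|y^k\|^2\mid\F_{k-1}\big]\le(1-\mu)\|y^{k-1}\|^2+2\|\tau_{k-1}\|^2\qquad(k\ge2).
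\]
Then $\limsup\|e^k\|^{2/k}\le\max\{1-\mu,\theta\}$ almost surely.
\end{lemma}

\begin{proof}
The Robbins--Siegmund theorem \cite{RS} states that if $Z_k,\beta_k\ge0$ are adapted and $\E[Z_k\mid\F_{k-1}]\le Z_{k-1}+\beta_{k-1}$, then $Z_k$ has a finite limit almost surely on $\{\sum\beta_k<\infty\}$. Apply it to $Z_k=\lambda^{-k}\|y^k\|^2$ and $\beta_{k-1}=2\lambda^{-k}\|\tau_{k-1}\|^2$, for any $\lambda>\max\{1-\mu,\theta\}$.
\end{proof}

\section{The threshold at half the rank}\label{sec:gauss}

In this section the $S_k$ are independent standard Gaussian vectors. Since $A^\top(b-Ax^*)=0$, the variables $a_k\sim N(0,B)$ and $\varepsilon_k\sim N(0,\sigma^2)$ are independent. Almost surely $\rho_k>0$, and no draw is rejected unless the system has been solved. In that event we continue \eqref{step}, with steps of length zero. In particular, $(P_k)$ is a Markov chain by itself.

For a frame $P$ with any number of columns, and a vector $\tau$ of matching length, define
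\[
G(P)=P^\top B^{-1}P,\qquad g(P)=\det G(P),\qquad R(P,\tau)=\sigma^2+\tau^\top G(P)^{-1}\tau .
\]
Thus $R(P_k,\tau_k)$ is the minimum of $\|Ax-b\|^2$ over $x^k+\Range(P_k)^\perp$, the affine space to which the next step is confined. Note that $g(P)\asymp1$ and $R(P,\tau)\asymp\sigma^2+\|\tau\|^2$.

\begin{theorem}\label{main}
Run Algorithm \ref{alg} with Gaussian vector sketches from any initial state.
\begin{itemize}
\item[(i)] Let $\ell<n/2$. If $\sigma=0$, then $\limsup\|e^k\|^{1/k}\le1-c$ almost surely. If $\sigma>0$, then $(P_k,e^k)$ converges in distribution to a pair $(P,e)$ whose law does not depend on the initial state. The frame $P$ has density proportional to $g(P)^{-(d-1)/2}$ with respect to the uniform measure. Given $P$, the vector $P^\top e$ is distributed as
\begin{equation}\label{student}
\sigma\,G(P)^{1/2}\xi/\chi_{n-2\ell},
\end{equation}
with $\xi\sim N(0,I_\ell)$ independent of $\chi_{n-2\ell}$. Moreover,
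\begin{equation}\label{tail}
\Prob(\|e\|>\sigma s)\asymp s^{-(n-2\ell)}\qquad(s\ge1).
\end{equation}
\item[(ii)] Let $\ell=n/2$. If $\sigma>0$ or $\tau_0\neq0$, then $\limsup\|e^k\|=\infty$ almost surely. If $\sigma>0$, then $\|e^k\|\to\infty$ in probability.
\item[(iii)] Let $\ell>n/2$. There is $\gamma>0$, independent of $b$ and $x^0$, such that if $\sigma>0$ or $\tau_0\ne0$, then almost surely
\[
\liminf_{k\to\infty}\frac1k\log\|e^k\|\ge\gamma .
\]
\end{itemize}
\end{theorem}

We first find a measure on defects that the method preserves. This measure forces the sign of the growth rate of $M_{k,0}$, and the theorem is deduced from that sign.

\subsection{An invariant measure}

\begin{lemma}\label{kernel}
Condition on $\F_{k-1}$, let $(P,\tau)=(P_{k-1},\tau_{k-1})$, and assume $R(P,\tau)>0$. Write $P^+=[P,p]$ and $\tau^+=(\tau^\top,t)^\top$. With respect to the uniform probability measure on the unit sphere of $\Range(P)^\perp$, the direction $p_k$ has density
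\begin{equation}\label{pdens}
\kappa(P,p)=(\det B)^{-1/2}\,g(P)^{(d-1)/2}\,g(P^+)^{-d/2}.
\end{equation}
Given also $p_k=p$, the variable $t_k$ has density
\begin{equation}\label{tdens}
c_d\Big(\frac{g(P)}{g(P^+)}\Big)^{1/2}\frac{R(P,\tau)^{d/2}}{R(P^+,\tau^+)^{(d+1)/2}},
\end{equation}
where $c_d$ depends only on $d$.
\end{lemma}

\begin{proof}
Complete $P$ to an orthogonal matrix $[P,Q]$. Put $\zeta=P^\top a_k$, $v=Q^\top a_k$, and $\eta=\varepsilon_k-\ip{\tau}{\zeta}$. By \eqref{step} and \eqref{trec}, $(v,\eta)=\rho_k(Q^\top p_k,t_k)$. Let $V$ be the covariance of the Gaussian vector $(v,\eta)\in\R^{d+1}$. Set $D=g(P)R(P,\tau)$ and $D^+=g(P^+)R(P^+,\tau^+)$. We claim that
\begin{equation}\label{schur}
\det V=D\det B,\qquad z^\top V^{-1}z=D^+/D\quad\text{for }z=(Q^\top p,t).
\end{equation}
By continuity in $\sigma$ it suffices to treat $\sigma>0$. We have
\[
\begin{pmatrix}a_k\\ \varepsilon_k\end{pmatrix}=J\begin{pmatrix}\zeta\\ v\\ \eta\end{pmatrix},
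\qquad J=\begin{pmatrix}P&Q&0\\ \tau^\top&0&1\end{pmatrix},\qquad|\det J|=1 .
\]
So the inverse covariance of $(\zeta,v,\eta)$ is $J^\top\operatorname{diag}(B^{-1},\sigma^{-2})J$, with determinant $1/(\sigma^2\det B)$. Its leading block is $G(P)+\tau\tau^\top/\sigma^2$, with determinant $D/\sigma^2$, and $V^{-1}$ is the Schur complement of this block. This gives the first identity. The number $z^\top V^{-1}z$ is the Schur complement of the same block in $G(P^+)+\tau^+(\tau^+)^\top/\sigma^2$, whose determinant is $D^+/\sigma^2$. This gives the second.

In the coordinates $(v,\eta)=\rho\,(Q^\top p,t)$, Lebesgue measure is a multiple of $\rho^d\,d\rho\,dp\,dt$. By \eqref{schur}, integrating out $\rho$ shows that the joint density of $(p_k,t_k)$ is
\[
(\det B)^{-1/2}D^{d/2}(D^+)^{-(d+1)/2},
\]
up to a factor depending only on $d$. The same computation without the last coordinate gives \eqref{pdens}, where the constant is read off from the case $B=I$. The quotient is \eqref{tdens}.
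\end{proof}

Let $\mathcal P$ be the $\sigma$-field generated by the whole sequence of directions. The density \eqref{pdens} does not involve $\tau$. Hence, given $\mathcal P$, the defects form a Markov chain with transition densities \eqref{tdens}. Define a measure on $\R^\ell\setminus\{0\}$ by
\[
m_P(d\tau)=g(P)^{-1/2}R(P,\tau)^{-d/2}\,d\tau .
\]

\begin{lemma}\label{invariant}
Given $\mathcal P$, the transition from $\tau_{k-1}$ to $\tau_k$ carries $m_{P_{k-1}}$ to $m_{P_k}$. The probability measure $\nu(dP)\propto g(P)^{-(d-1)/2}dP$ is invariant for the chain $(P_k)$.
\end{lemma}

\begin{proof}
The product of $m_P$ and \eqref{tdens} is the measure
\begin{equation}\label{joint}
c_d\,g(P^+)^{-1/2}R(P^+,\tau^+)^{-(d+1)/2}\,d\tau^+ .
\end{equation}
For every frame $P^+$, integrating out the last entry of $\tau^+$ returns $m_P$. Now \eqref{joint} is unchanged if the columns of $P^+$ and the entries of $\tau^+$ are permuted together. So integrating out the first entry gives $m_{P'}$, where $P'$ is $P^+$ without its first column. Likewise, $\nu(dP)\kappa(P,p)\,dp\propto g(P^+)^{-d/2}dP^+$ is symmetric in the columns of $P^+$.
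\end{proof}

For $\sigma>0$, the measure $m_P$ is finite exactly when $d>\ell$, that is, when $\ell<n/2$. Its mass is then independent of $P$, and its normalization is the law of \eqref{student}.

\begin{lemma}\label{doeblin}
If $d\ge2$, there are $N\ge\ell$ and $c>0$ such that, for every $P_0$, the law of $P_N$ dominates $c$ times the uniform measure. If $d=1$, then $P_n$ is obtained from $P_0$ by independent fair sign changes of the columns.
\end{lemma}

\begin{proof}
If $d=1$, then $p_k=\pm p_{k-n}$ for $k\ge2$, and the signs are fair because $a_k$ is symmetric.

Let $d\ge2$. Since $\kappa\asymp1$, we may assume $B=I$. Complete the frame to an orthogonal matrix. One step rotates the last $d$ columns by a Haar element of $SO(d)$ and then shifts all columns cyclically. So $n$ steps multiply the matrix by independent Haar elements of the $n$ copies of $SO(d)$ that act on cyclically consecutive coordinates. Each coordinate plane $(i,i+1)$ is covered by one of these copies, and every element of $SO(n)$ is a product of at most $n^2$ rotations in such planes.

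The product map for $n^3$ steps is therefore a smooth surjection onto $SO(n)$. By Sard's theorem it has a regular point, so the law of the product dominates a multiple of Haar measure on an open set. As $SO(n)$ is compact and connected, a convolution power of this law dominates a multiple of Haar measure on the whole group.
\end{proof}

\subsection{The growth rate of the defect}

\begin{prop}\label{lyap}
Fix $P_0$. There are $\gamma\in\R$ and $v>0$ with the following properties. For every unit vector $z_0$, the sequence $L_k=\log\|M_{k,0}z_0\|$ satisfies $L_k/k\to\gamma$ almost surely, and $(L_{\lfloor ks\rfloor}-\gamma ks)/\sqrt{vk}$, $0\le s\le1$, converges in law to standard Brownian motion. If $\gamma=0$, then $\limsup L_k=\infty$ almost surely. For $d\ge2$, $\gamma$ does not depend on $P_0$. Finally,
\[
\operatorname{sign}\gamma=\operatorname{sign}(2\ell-n).
\]
\end{prop}

\begin{proof}
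The vectors $z_k=M_{k,0}z_0$ are the defects of a consistent system, so the preceding lemmas apply with $\sigma=0$.

\emph{Limit theorems.} The pair $Y_k=(P_k,z_k/\|z_k\|)$ is a Markov chain. By linearity, the law of $(Y_k,L_k-L_{k-1})$ given the past depends only on $Y_{k-1}$. By \eqref{tdens}, the density of $t_k$ given $\mathcal P$ and the past is
\begin{equation}\label{comp}
\asymp\|z_{k-1}\|^d\big(\|z_{k-1}\|^2+t^2\big)^{-(d+1)/2}.
\end{equation}
Since $|t_k|\le\|z_k\|\le\|z_{k-1}\|+|t_k|$, each moment of $L_k-L_{k-1}$ is bounded uniformly in $Y_{k-1}$.

Take $N$ from Lemma \ref{doeblin}. If $d=1$, take $N=n$ and consider only the sign changes of $P_0$. By \eqref{comp}, given $\mathcal P$, the density of $(t_1,\dots,t_N)$ is at least $c$ on $[1,2]^N$. So the density of $z_N$ is at least $c$ on $[1,2]^\ell$. This cube contains a product set in polar coordinates. Together with Lemma \ref{doeblin}, this shows that for every $Y_0$ the law of $(Y_N,L_N-L_0)$ dominates $\delta\,\beta\otimes U$. Here $\delta\in(0,\frac12]$, the probability measure $\beta$, and the uniform law $U$ on an interval do not depend on $Y_0$.

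We now split the chain in the usual way \cite{Nummelin}. For each block of $N$ steps, toss a coin with success probability $\delta$. On success, draw the new state and the increment of $L$ from $\beta\otimes U$. Otherwise draw them from the normalized remainder, which is at most twice the original law. The stretches between consecutive successes are independent and identically distributed. Each has a geometric number of blocks, and the sum of the absolute increments over its blocks has finite variance. The increment over a stretch contains a summand with law $U$ that is independent of everything else, so it is not a multiple of the length of the stretch.

The strong law and Donsker's theorem now give the two limits, with $v>0$, along multiples of $N$. They extend to all $k$, because $L_k-L_{k-1}=o(\sqrt k)$ almost surely by the bound on fourth moments. If $\gamma=0$, then $L$ at the successes is a nondegenerate centered random walk, so it is unbounded above.

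\emph{The sign when $q\neq0$.} For $\sigma=0$, polar coordinates give $m_P=r^{-q-1}dr\otimes\bar m_P$, where $\bar m_P$ is a measure of mass $\asymp1$ on the unit sphere. Apply Lemma \ref{invariant} $k$ times and evaluate on $\{1\le\|z\|\le2\}$. Substituting $r\|M_{k,0}\omega\|$ for $r$ gives
\begin{equation}\label{moment}
\int\E\big[\|M_{k,0}\omega\|^q\mid\mathcal P\big]\,\bar m_{P_0}(d\omega)=\int\bar m_{P_k}(d\omega)\le C .
\end{equation}
Suppose that $q\gamma\ge0$. By the central limit theorem, $\liminf\Prob(qL_k\ge\sqrt k)>0$ for every $z_0$. Hence $\E\|M_{k,0}\omega\|^q\to\infty$ for every $\omega$. By Fatou's lemma this contradicts \eqref{moment}. So $q\gamma<0$.

\emph{The case $q=0$.} Now $d=\ell$, and $m_P$ is a multiple of the product of $dr/r$ with the law of the direction of an $N(0,G(P))$ vector. The measure \eqref{joint} has the same form, with $G(P^+)$ in place of $G(P)$. The transition commutes with scaling, and $dr/r$ is scale invariant. So if the direction of $\tau$ is that of an $N(0,G(P))$ vector, then the direction of $\tau^+$ is that of an $N(0,G(P^+))$ vector.

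Choose $z_0$ at random as the direction of an $N(0,G(P_0))$ vector. By induction, given $\mathcal P$, the ratio $R(P_k,z_k)/R(P_{k-1},z_{k-1})$ is distributed as a ratio of two dependent $\chi^2_\ell$ variables. Its logarithm has mean zero. Therefore $|\E L_k|\le C$. Since $L_k/k$ is bounded in $L^2$ and tends to $\gamma$, we get $\gamma=0$.
\end{proof}

\subsection{Convergence analysis}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Parts (ii) and (iii).} If $\sigma=0$, then $\tau_k=M_{k,0}\tau_0$, and the claims follow from Proposition \ref{lyap} and $\|e^k\|\ge\|\tau_k\|$.

Let $\sigma>0$, and define $L_k$ from any unit vector $z_0$. Condition on all the $a_i$. Then the directions and the matrices $M_i$ are fixed, and the defects are Gaussian. By \eqref{trec},
\[
\varepsilon_i=\sum_{h=i-\ell}^i\ip{a_i}{p_h}\,t_h .
\]
So for $\ell\le j\le k$, the vector $(\varepsilon_{j-\ell+1},\dots,\varepsilon_j)^\top$ equals $T\tau_j$ plus a function of the earlier $\varepsilon_i$. Here $T$ is triangular and invertible, and $\|T\|\le\alpha_k:=(\sum_{i\le k}\|a_i\|^2)^{1/2}$. Hence the covariance of $\tau_j$ is at least $\sigma^2\alpha_k^{-2}I$.

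The vector $\tau_k-M_{k,j}\tau_j$ depends only on later $\varepsilon_i$. So the component of $\tau_k$ in some direction has standard deviation at least
\[
\sigma\|M_{k,j}\|/\alpha_k\ge\sigma\exp(L_k-L_j)/\alpha_k .
\]
Choose the best $j$, and put $\Lambda_k=L_k-\min_{\ell\le j\le k}L_j$. Then
\[
\Prob\big(\|\tau_k\|\le k^{-3}\exp\Lambda_k\big)\le k^{-3}\,\E\alpha_k/\sigma\le Ck^{-5/2}/\sigma .
\]
By the Borel--Cantelli lemma, almost surely $\log\|e^k\|\ge\Lambda_k-3\log k$ for all large $k$. If $\ell>n/2$, then $\Lambda_k\ge L_k-L_\ell$ gives (iii). If $\ell=n/2$, then $\Lambda_k/\sqrt{vk}$ converges in law to $W_1-\min_{[0,1]}W$, where $W$ is Brownian motion. This limit is almost surely positive. So $\|e^k\|\to\infty$ in probability, and hence almost surely along a subsequence.

\emph{Part (i) with $\sigma=0$.} For a fixed vector $w$, the Cauchy--Schwarz inequality gives
\[
\E\frac{\ip{w}{a_k}^2}{\|a_k\|^2}\ge\frac{(\E|\ip{w}{a_k}|)^2}{\E\|a_k\|^2}\ge\mu\|w\|^2,
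\qquad\mu:=\frac{\lambda_{\min}(B)}{2\tr B};
\]
compare \cite{GR}. By Lemma \ref{rec}, if $w$ is $\F_{k-1}$-measurable and $P_{k-1}^\top w=0$, then
\begin{equation}\label{contract}
\E\big[\|(I-p_kp_k^\top)w\|^2\mid\F_{k-1}\big]\le(1-\mu)\|w\|^2 .
\end{equation}
Thus Lemma \ref{transfer} applies with $\theta=\exp(2\gamma)<1$.

\emph{Part (i) with $\sigma>0$.} By Lemma \ref{invariant}, the normalization of $\nu(dP)m_P(d\tau)$ is invariant for the chain $(P_k,\tau_k)$. Take a stationary version indexed by $k\in\mathbb Z$. The same lemma shows that $\tau_k$ has the normalized law $m_{P_k}$ given $(P_i)_{i\ge j}$, for each $j\le k$, and hence given $\mathcal P$. In particular, by \eqref{student},
\begin{equation}\label{ttail}
\Prob(|t_k|>\sigma s\mid\mathcal P)\asymp\min\{1,s^{-q}\}\qquad(s>0).
\end{equation}
Define
\begin{equation}\label{series}
\tilde e^k=\sum_{i\ge0}t_{k-i}\,\phi_{k,i},\qquad
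\phi_{k,i}=(I-p_kp_k^\top)\cdots(I-p_{k-i+1}p_{k-i+1}^\top)\,p_{k-i}.
\end{equation}
The vectors $\phi_{k,i}$ are $\mathcal P$-measurable and have norm at most one. For $i\le\ell$ we have $\phi_{k,i}=p_{k-i}$. For $i\ge\ell$, induction and \eqref{contract} give $P_k^\top\phi_{k,i}=0$ and $\E\|\phi_{k,i}\|^2\le(1-\mu)^{i-\ell}$. Since $q\ge1$, \eqref{ttail} yields
\begin{align*}
\Prob\Big(\sum_i|t_{k-i}|\,\|\phi_{k,i}\|>\sigma s\Big)
&\le\sum_i\Prob\Big(|t_{k-i}|\,\|\phi_{k,i}\|>\frac{\sigma s}{2(i+1)^2}\Big)\\
&\le Cs^{-q}\sum_i(i+1)^{2q}\,\E\|\phi_{k,i}\|\le Cs^{-q}.
\end{align*}
So the series converges almost surely. Together with $\|\tilde e^k\|\ge|t_k|$, this proves \eqref{tail} for $\tilde e^k$. The sequence $\tilde e^k$ satisfies \eqref{erec} and $P_k^\top\tilde e^k=\tau_k$, so $(P_k,\tilde e^k)$ is a stationary run of the method.

It remains to compare an arbitrary run with this one. Let $\delta>0$. Since $d\ge2$, Lemma \ref{doeblin} gives a time $k_0$ at which the law of the frame is within $\delta$ of $\nu$ in total variation. Couple the two runs so that their frames agree at time $k_0$ with probability at least $1-\delta$, and use the same sketches afterwards. On that event the frames agree from then on, and $e^k-\tilde e^k$ obeys \eqref{step} with $\varepsilon_k=0$. It tends to zero almost surely by the case $\sigma=0$. As $\delta$ is arbitrary, the proof is complete.
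\end{proof}

\begin{corollary}\label{cor}
Let $\ell<n/2$ and $\sigma>0$.
\begin{itemize}
\item[(i)] For every $A$, the ratio $\sigma^2/R(P_k,\tau_k)$ converges in distribution to $\operatorname{Beta}(\frac n2-\ell,\frac\ell2)$.
\item[(ii)] If $n-2\ell\ge2$, then $\frac1k\sum_{j\le k}x^j\to A^\dagger b$ almost surely.
\item[(iii)] If $n-2\ell\ge3$ and $A^\top A=I$, then $\E\|e\|^2=n\sigma^2/(n-2\ell-2)$.
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{student}, the limit of $R/\sigma^2$ is $1+\|\xi\|^2/\chi_q^2$, which is (i). For $q\ge2$, the series \eqref{series} converges in $L^1$ and has mean zero, since $\E[t_j\mid\mathcal P]=0$. The stationary run is ergodic because the invariant law is unique. The ergodic theorem and the coupling above give (ii). In (iii), $\E t_k^2=\sigma^2/(q-2)$ and $\E\|e\|^2<\infty$. As $p_k$ is uniform in a space of dimension $d$, stationarity and \eqref{yrec} give $\E\|y^k\|^2=d\,\E t_k^2$.
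\end{proof}

\begin{remark}
If $A^\top A=I$, then $t_k$ is $(\sigma^2+t_{k-1}^2+\dots+t_{k-\ell}^2)^{1/2}$ times an independent copy of $N(0,1)/\chi_{n-\ell}$. The threshold is then a balance between $\ell$ inherited errors and $n-\ell$ free dimensions. One might expect $n$ to be replaced by an effective dimension when the singular values decay. Theorem \ref{main} shows that this does not happen.
\end{remark}

\begin{remark}
The instability comes from sliding the memory. If the memory is emptied after every $\ell+1$ steps, each sweep is the orthogonal projection onto $\ell+1$ fresh equations. This is the block Gaussian Kaczmarz method of \cite{RN}, in which no sweep relies on a relation established by an earlier one.
\end{remark}

\section{ASHBM with row sampling}\label{sec:rows}

Now let $\ell=1$ and $\sigma=0$, and let each sketch select one equation. We discard zero rows, merge parallel rows, and normalize. This leaves pairwise nonparallel unit rows $u_i$, drawn with probabilities $\pi_i>0$. Put
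\[
\Sigma=\sum_i\pi_iu_iu_i^\top,\qquad\mu=\lambda_{\min}(\Sigma),\qquad K=\tr\Sigma^{-1},\qquad
\varrho=\Big(1-\frac{(n-2)^2}{K}\Big)^{1/2}.
\]
Since $\tr\Sigma=1$, we have $n^2\le K\le n/\mu$. If rows are drawn in proportion to their squared norms, then $K=\|A\|_F^2\|A^\dagger\|_F^2$, and $1-\mu=1-\sigma_{\min}^2(A)/\|A\|_F^2$ is the rate of Strohmer and Vershynin \cite{SV}.

\begin{theorem}\label{rows}
For almost every initial point $x^0$ and direction $p_0$, ASHBM is well defined for all $k$.
\begin{itemize}
\item[(i)] If $n\ge3$, then for almost every $(x^0,p_0)$, almost surely
\[
\limsup_{k\to\infty}\|x^k-A^\dagger b\|^{2/k}\le\max\big\{1-\mu,\ \varrho^{4/(n-2)}\big\}<1 .
\]
For $n\ge4$ the maximum equals $1-\mu$.
\item[(ii)] If $n\ge3$ and $p_0$ is uniformly distributed, then for almost every $x^0$ and all $k\ge1$,
\[
\E\,|t_k/t_0|^{(n-2)/2}\le\frac{\varrho^k}{1-\max_i\pi_i}.
\]
\item[(iii)] If $n=2$ and $p_0$ is uniformly distributed, then for almost every $x^0$ the iterates converge to $A^\dagger b$ with probability at most $1/2$.
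\end{itemize}
\end{theorem}

\subsection{The action of a row on the momentum}
We identify $p$ with $-p$, and write $dp$ for the uniform probability measure on directions. By \eqref{step} and \eqref{trec}, row $i$ replaces $p$ by $T_ip$ and multiplies $|t|$ by $c_i(p)$, where
\[
T_ip=\frac{u_i-\ip{u_i}{p}p}{\sqrt{1-\ip{u_i}{p}^2}},\qquad c_i(p)=\frac{|\ip{u_i}{p}|}{\sqrt{1-\ip{u_i}{p}^2}} .
\]

\begin{lemma}\label{jac}
The map $T_i$ is a smooth involution of $\{p:0<|\ip{u_i}{p}|<1\}$, with Jacobian $c_i(p)^{n-2}$.
\end{lemma}

\begin{proof}
Write $p=\cos\varphi\,u_i+\sin\varphi\,v$, with $0<\varphi<\pi/2$ and a unit vector $v\perp u_i$. Then $T_i$ is the map $(\varphi,v)\mapsto(\pi/2-\varphi,-v)$ and $c_i=\cot\varphi$. Finally, $dp\propto\sin^{n-2}\varphi\,d\varphi\,dv$.
\end{proof}

So for $n\ge3$ the defect shrinks exactly when volume shrinks in the space of directions. The next lemma expresses, in quantitative form, that the maps $T_i$ have no common invariant probability measure.

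\begin{lemma}\label{weights}
Let $n\ge3$. There are functions $v_i$ with values in $(0,1)$ such that, for almost every $p$,
\[
\sum_iv_i(p)\le1,\qquad v_i(p)\,v_i(T_ip)=\frac{\pi_i^2}{\varrho^2},\qquad
\big(1-v_i(p)\big)\big(1-v_i(T_ip)\big)\le(1-\pi_i)^2 .
\]
\end{lemma}

\begin{proof}
Let $F_i(p)=\ip{\Sigma^{-1}u_i}{(2pp^\top-I)u_i}$. The vectors $p$ and $p'=T_ip$ are orthonormal, and their span contains $u_i$. So $(pp^\top+p'p'^\top)u_i=u_i$, which means that $F_i(T_ip)=-F_i(p)$. Since $2pp^\top-I$ is orthogonal,
\[
\sum_i\pi_iF_i(p)=\tr(2pp^\top-I)=2-n,\qquad
\sum_i\pi_iF_i(p)^2\le\sum_i\pi_i\|\Sigma^{-1}u_i\|^2=K .
\]
Put $\lambda=(n-2)/(K\varrho)$ and $w_i=\lambda F_i+(1+\lambda^2F_i^2)^{1/2}>0$. Then $w_i(p)w_i(T_ip)=1$, and by concavity of the square root,
\[
\sum_i\pi_iw_i(p)\le-\lambda(n-2)+(1+\lambda^2K)^{1/2}=-\frac{1-\varrho^2}{\varrho}+\frac1\varrho=\varrho .
\]
So $v_i=\pi_iw_i/\varrho$ has the first two properties, and $v_i<1$ because there are at least two rows. The third follows from $(1-v)(1-v')\le(1-\sqrt{vv'})^2$ and $\pi_i\le\pi_i/\varrho=\sqrt{vv'}<1$, where $v=v_i(p)$ and $v'=v_i(T_ip)$.
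\end{proof}

\subsection{Convergence analysis}

\begin{proof}[Proof of Theorem \ref{rows}]
We first determine which draws are rejected. Call a word $\mathbf i=(i_1,\dots,i_k)$ \emph{admissible} if no two consecutive letters agree, and let $p_j=T_{i_j}p_{j-1}$. By Lemma \ref{jac}, for almost every $p_0$ we have $0<|\ip{u_i}{p_j}|<1$ for all words and all $i,j$. Fix such a $p_0$.

By \eqref{step}, the map $e^{j-1}\mapsto e^j$ is the projection along $p_j$ onto $u_{i_j}^\perp$. For $j\ge2$ it is injective on $u_{i_{j-1}}^\perp$, because that hyperplane does not contain $p_j$. So the linear map $e^0\mapsto e^j$ is onto $u_{i_j}^\perp$. Hence for almost every $x^0$ we have $t_0\ne0$, the point $x^0$ satisfies no equation, and along every word $x^j$ satisfies equation $i_j$ and no other. The method is then well defined, and it rejects only a repetition of the last row. The accepted rows begin with an admissible word $\mathbf i$ with probability
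\[
\Pi(\mathbf i)=\prod_{j=1}^k\pi_{i_j}\Big/\prod_{j=1}^{k-1}(1-\pi_{i_j}),
\]
which does not depend on the initial state. Along this word,
\[
|t_k/t_0|=\Gamma(\mathbf i,p_0):=\prod_{j=1}^kc_{i_j}(p_{j-1}).
\]

(ii) For an admissible word define
\[
Q(\mathbf i,p_0)=\prod_{j=1}^kv_{i_j}(p_{j-1})\Big/\prod_{j=1}^{k-1}\big(1-v_{i_j}(p_j)\big).
\]
Summing over $i_k,i_{k-1},\dots,i_1$ in turn, and using $\sum_{h\ne i}v_h\le1-v_i$, gives $\sum_{\mathbf i}Q(\mathbf i,p_0)\le1$. The $T_i$ are involutions, so the reversed word $\bar{\mathbf i}$ leads from $p_k$ back to $p_0$ through the same directions. Thus
\[
Q(\bar{\mathbf i},p_k)=\prod_{j=1}^kv_{i_j}(p_j)\Big/\prod_{j=2}^{k}\big(1-v_{i_j}(p_{j-1})\big).
\]
Multiply the two expressions and apply Lemma \ref{weights} to each $j$. This gives
\[
\big(Q(\mathbf i,p_0)\,Q(\bar{\mathbf i},p_k)\big)^{1/2}
\ge\varrho^{-k}\prod_{j=1}^k\pi_{i_j}\Big/\prod_{j=2}^{k-1}(1-\pi_{i_j})
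\ge\varrho^{-k}\,(1-\max_i\pi_i)\,\Pi(\mathbf i).
\]
By the Cauchy--Schwarz inequality,
\begin{multline*}
\varrho^{-k}(1-\max_i\pi_i)\sum_{\mathbf i}\Pi(\mathbf i)\int\Gamma^{(n-2)/2}dp_0\\
\le\Big(\sum_{\mathbf i}\int Q(\mathbf i,p_0)\,dp_0\Big)^{1/2}
\Big(\sum_{\mathbf i}\int Q(\bar{\mathbf i},p_k)\,\Gamma^{n-2}dp_0\Big)^{1/2}.
\end{multline*}
By Lemma \ref{jac}, $\Gamma^{n-2}dp_0=dp_k$ for each word. So both factors on the right are at most one.

(i) By (ii), Markov's inequality, the Borel--Cantelli lemma, and Fubini's theorem, for almost every initial state we have $\limsup|t_k|^{2/k}\le\varrho^{4/(n-2)}$ almost surely. Let $k\ge2$ and $i=i_{k-1}$. Since $\ip{u_i}{e^{k-1}}=0$, we have $|\ip{u_i}{y^{k-1}}|\le|t_{k-1}|$. By Lemma \ref{rec},
\[
\E\big[\ip{y^{k-1}}{p_k}^2\mid\F_{k-1}\big]\ge\sum_{h\ne i}\pi_h\ip{y^{k-1}}{u_h}^2\ge\mu\|y^{k-1}\|^2-t_{k-1}^2 .
\]
Now \eqref{yrec} and Lemma \ref{transfer} give the bound. For $n\ge4$, Bernoulli's inequality gives
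\[
\varrho^{4/(n-2)}\le1-\frac{2(n-2)}{K}\le1-\frac{2(n-2)}{n}\,\mu\le1-\mu .
\]

(iii) In the plane, $T_ip=p^\perp$ and $c_i(p^\perp)=1/c_i(p)$ for every $i$. Hence $\Gamma(\mathbf i,p_0)\,\Gamma(\mathbf i,p_0^\perp)=1$. For each sequence of rows, $t_k$ can therefore tend to zero from at most one of $p_0$ and $p_0^\perp$.
\end{proof}

\begin{remark}\label{cgne}
With $S_k=I$ and the usual initialization, ASHBM is the CGNE method \cite[Section 5.2]{ZHSX}. This version does not correct itself for any $n\ge2$. Let $s_k=\ip{e^k}{Be^k}$ and $w_k=h_k/s_{k-1}$, so that $e^{k-1}=e^k+w_k/\|w_k\|^2$. Then $\ip{Be^{k-1}}{e^k}=0$, which gives $w_{k+1}=w_k+Be^k/s_k$ for $k\ge1$. It follows that $\Delta=\ip{e^k}{w_k}$ does not depend on $k\ge1$, and
\[
\|e^{k-1}\|^2-\|e^k\|^2=\frac{1+2\Delta}{\|w_k\|^2},\qquad
\Delta=-\frac{\ip{e^0}{p_0}\ip{Be^0}{p_0}}{\ip{e^0}{Be^0}} .
\]
If $p_0$ is close to $e^0/\|e^0\|$, then $\Delta<-1/2$. On this open set of initial states the error increases at every step, for as long as the method is defined.
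\end{remark}

\section{Concluding remarks}\label{sec:end}

Adaptive momentum trusts an orthogonality relation inherited from earlier steps. With Gaussian vector sketches, errors in this relation die out precisely when fewer than half of the dimensions are held in memory. With one remembered direction, the same criterion, $n\ge3$, decides recovery from almost every initial state under row sampling from any consistent system.

Several questions remain. Lemma \ref{kernel} uses the Gaussian law in an essential way, and we have not located the threshold for row sampling with $\ell\ge2$. For sketches with several columns, the directions depend on the iterate and our arguments do not apply. Finally, we have treated inconsistent data and inexact initial states in exact arithmetic. An analysis in floating point arithmetic would have to allow a new error at every step.

\end{document}
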